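# Minimax Load Profiles for Real-Time Deferrable Load Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive deferrable load control does well on average, but adversarial prediction errors can make it essentially as bad as no control. We determine how much of this worst case any controller can avoid. Suppose that the errors are bounded by $\epsilon$ and that each affects only its own time slot. We prove that every real-time controller can be forced into a centered load profile that majorizes a fixed arithmetic progression in $(-\epsilon,\epsilon)$. A linear controller with headroom $\epsilon$ in each slot never does worse than this progression, so it is minimax for all symmetric convex measures of load variation at once. Over $T$ slots, the optimal worst-case variance and excess peak are asymptotically $\epsilon^2/3$ and $\epsilon$, against $\epsilon^2$ and $\epsilon\ln T$ for model predictive control. We also treat constant rate limits, under which valley filling can fail, and compute the minimax value for every convex generation cost and every benchmark that is convex in the mean error. The value is exact for errors $\pm\epsilon$, and accurate to $O(T^{-2})$ for interval errors and smooth benchmarks. For arbitrary error filters and enough flexibility, one linear controller is within a factor of 7 of optimal in every symmetric norm.

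## I. Introduction

Wind and solar generation make the net load on a power system hard to predict. Electric vehicles, pumps and other deferrable loads can compensate, because they need a fixed amount of energy but can receive it at different times. An operator who controls them aims to flatten the aggregate load.

When the future is known, the choice of flatness measure is immaterial: one schedule minimizes the variance, the peak and every convex generation cost [3], [4]. In real time this need not hold. Each decision hedges against future errors, and different costs may call for different hedges. This paper identifies the best worst-case hedge, and studies when it depends on the cost.

### A. Model predictive control and its worst case

Gan et al. [2] proposed a shrinking-horizon model predictive control (MPC) algorithm for this problem and computed its expected load variance. Chen, Gan, Low and Wierman [1] proved concentration bounds for the variance. They also showed that bounded adversarial errors keep it from vanishing. Both analyses concern one algorithm and one cost, and both assume that a valley-filling schedule exists at every step. They leave open whether the poor worst case belongs to MPC or to the problem.

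Optimal guarantees are known in related models. For the peak load, Zhao, Lin and Chen [5] study robust online charging under forecast uncertainty. Mo et al. [6] compute the optimal competitive ratio with storage by solving linear-fractional programs. Closest in spirit is the work of Banerjee, Deo-Campo Vuong and Kleinberg [7], [8]. They use majorization to show that myopic water-filling is minimax for a large class of objectives when arriving resources are divided among compatible agents. In our problem energy is divided among time slots, and the myopic rule, which is MPC, turns out to be suboptimal. We know of no earlier result that gives the minimax load profile, or the minimax value for general convex costs, in this setting.

### B. Contributions of this paper

*Our main contribution is a lower bound on the whole load profile that holds for every controller and is attained exactly.* The first three results below assume bounded errors that affect only their own slot.

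- **The minimax profile (Theorem 1).** The best load-duration curve that can be guaranteed is a straight line. The worst-case variance in [1] can therefore be improved by a factor of asymptotically 3, and no further. The excess peak can be improved by a factor of asymptotically $\ln T$.
- **The average case (Proposition 2).** With enough flexibility, this limit can be approached while keeping the expected variance of MPC under independent errors, to leading order.
- **Convex costs and rate limits (Theorem 2).** We give a minimax controller for every convex cost, convex benchmark and pair of constant rate limits. It is exact for two-valued errors, and otherwise loses only an interpolation term. Valley filling is not assumed.
- **General filters (Theorem 3).** With enough flexibility, one controller is within a factor of 7 of optimal in all symmetric norms. Proposition 3 shows that exact simultaneous optimality can fail.

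Theorems 1 and 2 rest on one lemma. The adversary uses the familiar device of choosing each error by the sign of a backlog. We measure the backlog against a reference controller whose load values do not depend on the order of the errors. This forces the excess load above *every* threshold on a single error sequence.

## II. Model

We use the model of [1], [2], with slots $t=1,\dots,T$ and $T\ge2$. The baseload is
$$b(t)=\bar b(t)+\sum_{m\le t}f(t-m)e(m),$$
where $\bar b$ and the filter $f$ are known. Deferrable loads arriving at time $t$ request energy $a(t)$, with nominal value $\lambda$, and must be served within the horizon. The values $a(t)$ and $e(t)$ are revealed before the decision at time $t$. They satisfy $|a(t)-\lambda|\le\epsilon_1$ and $|e(t)|\le\epsilon_2$.

Let $F(t)=\sum_{m=0}^t f(m)$. At time $t$ the predicted total energy changes by
$$x(t)=a(t)-\lambda+F(T-t)e(t),\qquad |x(t)|\le g_t:=\epsilon_1+\epsilon_2|F(T-t)|.$$
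Write $S(t)=\sum_{\tau\le t}x(\tau)$ and $\bar x=S(T)/T$. Let $d(t)$ be the aggregate load minus the mean load of an error-free horizon. Since all loads are served,
$$\sum_{t=1}^T d(t)=S(T).\tag{1}$$
The *centered profile* is $y(t)=d(t)-\bar x$. The load variance is $V=\frac1T\sum_t y(t)^2$, and the *excess peak* is $\max_t y(t)$.

**Definition 1.** A *controller* is a measurable map $x\mapsto d$ on $\prod_t[-g_t,g_t]$ that satisfies (1), and for which $d(t)$ depends only on $x(1),\dots,x(t)$.

Every real-time scheduling algorithm yields a controller: realize $x(t)$ by moving $a(t)$ and $e(t)$ through the same fraction of their ranges. Lower bounds for all controllers therefore hold for any deadlines and charging rates.

Conversely, any bounded controller can be implemented if one load is present throughout and has enough headroom. Serve the other loads by any real-time rule, and let this load take up the difference. By (1), it receives the right total energy. This is what we mean by *enough flexibility*.

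**Definition 2.** Errors are *memoryless* if $g_t=\epsilon>0$ for all $t$. A sequence in $\{-\epsilon,\epsilon\}^T$ is then called *extreme*. A controller *obeys the rate limits* $\rho_-,\rho_+\in[0,\infty]$ if
$$-\rho_-\le d(t)-x(t)\le\rho_+\quad\text{for all }t\text{ and }x.$$

The memoryless case covers $\epsilon_2=0$, and also $f(t)=0$ for $t\ge1$. It involves no probabilistic assumption. Rate limits describe exactly the instance with constant $\bar b$, memoryless baseload errors, and one load of known energy $P$ with $0\le p(t)\le\bar p$. There $\rho_-=P/T$ and $\rho_+=\bar p-P/T$.

All our criteria are convex in $d$ for fixed $x$. By Jensen's inequality, a randomized controller with integrable outputs does no better in expectation than its mean. We therefore consider only deterministic controllers.

**Definition 3.** A vector $p$ *majorizes* $q$, written $p\succ q$, if their sums agree and $\sum_t(p_t-c)_+\ge\sum_t(q_t-c)_+$ for all $c\in\mathbb R$.

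We use two standard facts [9].

- **(M1)** $p\succ q$ if and only if $q$ is in the convex hull of the permutations of $p$. In that case $\Phi(p)\ge\Phi(q)$ for every convex, permutation-invariant $\Phi$.
- **(M2)** Call a norm *symmetric* if it is invariant under permutations and sign changes. If, for every $k$, the $k$ largest entries of $|p|$ sum to at least the $k$ largest entries of $|q|$, then $\|p\|\ge\|q\|$ for every symmetric norm.

## III. Deck controllers

Let the errors be memoryless. A *deck* is a vector $v_1\le\dots\le v_T$ with sum zero. Its entries, the *cards*, are the adjustments to be made. They are fixed in advance, and the errors determine only their order.

> **Algorithm 1 (deck controller, extreme errors).** At time $t=1,\dots,T$:
> 1. If $x(t)=\epsilon$, remove the lowest remaining card. If $x(t)=-\epsilon$, remove the highest.
> 2. Set $d^v(t)=x(t)+{}$the removed card.

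Each card is used once, so (1) holds. If $K$ errors are positive, then whatever their order, $d^v$ is a permutation of
$$(v_1+\epsilon,\dots,v_K+\epsilon,\;v_{K+1}-\epsilon,\dots,v_T-\epsilon).\tag{2}$$

For other errors we average over systematic rounding [10]. Let $n(t)=\sum_{\tau\le t}(x(\tau)+\epsilon)/(2\epsilon)$. For $\theta\in[0,1)$, put $x^\theta(t)=\epsilon$ if $\lfloor n(t)+\theta\rfloor>\lfloor n(t-1)+\theta\rfloor$, and $x^\theta(t)=-\epsilon$ otherwise. The output on $x$ is the average over uniform $\theta$ of the output on $x^\theta$.

The *ramp* is the deck
$$r_k=\frac{2k-T-1}{T}\,\epsilon,\qquad k=1,\dots,T.$$
On extreme sequences its deck controller agrees with the linear *ramp controller*
$$d(t)=\frac{S(t)+(t-1)x(t)}{T}.\tag{3}$$

**Example 1.** For $T=\epsilon=4$, the ramp is $(-3,-1,1,3)$. The errors $(4,-4,4,4)$ give $d=(1,-1,3,5)$ and $y=(-1,-3,1,3)$, which is a permutation of the ramp.

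## IV. Performance analysis

### A. Model predictive control (previous work)

Let $H_T=\sum_{k=1}^T1/k$.

**Proposition 1 ([1], [2]).** *If a valley-filling schedule exists at every step, MPC produces the load*
$$M(t)=\sum_{\tau\le t}\frac{x(\tau)}{T-\tau+1}.\tag{4}$$
*For memoryless errors, its worst-case variance is $\epsilon^2(1-H_T/T)$. If the $x(t)$ are independent with mean zero and variance $s^2$, then $\mathbb EV=s^2(H_T-1)/T$.*

Here the single-source formula of [1] is applied to the combined error $x$. When both sources are present, their worst cases add before squaring, which gives a cross term that [1, Proposition 4] omits.

The errors $x\equiv\epsilon$ give $y(t)=\epsilon(H_T-H_{T-t}-1)$. Thus the load-duration curve of MPC can approach that of a centered exponential distribution, with excess peak $\epsilon(H_T-1)$.

### B. The minimax load profile

Our first theorem shows that the optimal curve is that of a uniform distribution.

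**Theorem 1.** *Let the errors be memoryless.*

*(a) For every controller there is an extreme sequence on which $y\succ r$.*

*(b) The ramp controller satisfies $r\succ y$ and $|d(t)-x(t)|<\epsilon$ for all $x\in[-\epsilon,\epsilon]^T$ and all $t$.*

*Consequently, for every convex, permutation-invariant $\Phi:\mathbb R^T\to\mathbb R$,*
$$\min_{\text{controllers}}\ \sup_x\ \Phi(y)=\Phi(r).$$

All proofs are in the appendix. Neither the optimal controller nor the adversary depends on $\Phi$. Evaluating $\Phi(r)$ gives the following.

**Corollary 1.** *For memoryless errors, the minimax variance is $\frac{\epsilon^2}{3}(1-T^{-2})$. The minimax average of the $k$ largest entries of $y$ is $\epsilon(1-k/T)$. The ramp controller attains all these values.*

The ramp controller is a small modification of MPC. Suppose that only the baseload is uncertain, that $f=(1,0,0,\dots)$, and that valley filling holds for all bounded errors, as in [1]. Report to MPC the discounted errors
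$$\tilde x(t)=\frac{T-t+1}{T}\,x(t),$$
and apply the device schedules it returns. By (4), the true load is $S(t)/T-\tilde x(t)+x(t)$, which is (3). In this case the ramp controller is feasible for the same fleet and inherits the distributed implementation of [2].

### C. Keeping the average case

On its own, the ramp controller is poor on average: it has the same variance on every extreme sequence. It suffices, however, to switch to it when MPC begins to drift.

**Proposition 2.** *Let the errors be memoryless and $\eta>0$. There is a controller with the following properties.*

*(a) For every $x$, the profile $y$ is within $2\eta$, in the maximum norm, of a vector majorized by $r$.*

*(b) If the $x(t)$ are independent with mean zero and variance $s^2$, then*
$$\sqrt{\mathbb EV}\le s\sqrt{\frac{H_T}{T}}+2\epsilon\sqrt{\frac{1+4\epsilon^2/\eta^2}{T}}.$$

Fix $s>0$ and take $\eta=\epsilon(\ln T)^{-1/4}$. The expected variance is then at most $1+o(1)$ times that of MPC, and every value in Corollary 1 is attained up to $o(1)$.

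## V. Beyond valley filling and memoryless errors

### A. Convex costs under rate limits

Let the errors be memoryless. Given a convex generation cost $C:\mathbb R\to\mathbb R$ and a convex benchmark $\psi:[-\epsilon,\epsilon]\to\mathbb R$, define
$$J=\frac1T\sum_{t=1}^TC(d(t))-\psi(\bar x).$$
The choice $\psi=C$ gives the regret against a perfectly flat load. For $\psi=\gamma C$ with $C>0$ and $\gamma\geq1$, the guarantee $J\le0$ says that the controller is $\gamma$-competitive against that load.

We construct a deck in three steps. Let $\mu_K=\epsilon(2K-T)/T$, the mean of an extreme sequence with $K$ positive errors.

1. For $k=1,\dots,T$, with $\sup\emptyset=-\infty$, set
$$z_k=\sup\big\{z:\ C(z+\epsilon)-C(z-\epsilon)\le T[\psi(\mu_k)-\psi(\mu_{k-1})]\big\}.$$
2. For $m\in[-\epsilon,\epsilon]$, let $v_k$ be $z_k$ clipped to $[\ell,h]$, where
$$\ell=\max(m-\epsilon,-\rho_-),\qquad h=\min(m+\epsilon,\rho_+).\tag{5}$$
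3. Choose $m$ so that $\sum_kv_k=0$.

Finally, let
$$\Gamma=\max_{0\le K\le T}\left\{\frac1T\sum_{k\le K}C(v_k+\epsilon)+\frac1T\sum_{k>K}C(v_k-\epsilon)-\psi(\mu_K)\right\}.\tag{6}$$

**Theorem 2.** *Let the errors be memoryless, $C$ and $\psi$ convex, and $\rho_\pm\in[0,\infty]$. The construction yields a deck whose controller obeys the rate limits. Moreover:*

*(a) Every controller that obeys the rate limits has $J\ge\Gamma$ on some extreme sequence.*

*(b) The deck controller has $J\le\Gamma+\hat\psi(\bar x)-\psi(\bar x)$ on every sequence, where $\hat\psi$ interpolates $\psi$ linearly between the points $\mu_K$.*

Thus $\Gamma$ is the exact minimax value for extreme errors. For interval errors it is exact when $\psi=\hat\psi$. It is within $\epsilon^2\sup\psi''/(2T^2)$ of the minimax value when $\psi$ is twice continuously differentiable.

Equalizing a guarantee over binary sequences is an idea that goes back to Cover's work on prediction [11]. Here it is possible only on a range of $K$, which the clipping identifies.

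For quadratic cost the value has a closed form.

**Corollary 2.** *Let the errors be memoryless. Fix $\rho_\pm=\rho$ and $\beta\ge0$, and put $\kappa=\min(\rho/\epsilon,1)$. Let $\alpha_T$ be the infimum of those $\alpha$ for which some controller obeying the limits guarantees $V\le\alpha+\beta\bar x^2$ on $[-\epsilon,\epsilon]^T$. Then*
$$\lim_{T\to\infty}\alpha_T=\epsilon^2\left[(1-\kappa)^2+\frac{\kappa^2(3-2\kappa)}{3(1+\beta)}\right].$$
*In particular, the minimax variance tends to $\epsilon^2\left[\frac13+\frac23(1-\kappa)^3\right]$.*

In the limit, headroom $\epsilon/2$ already delivers seven eighths of the possible reduction in worst-case variance. With headroom $\epsilon$, the optimal guarantee is
$$V\le\frac{\epsilon^2}{3(1+\beta)}+\beta\bar x^2+o(1).$$
This holds on every sequence, so a tail bound for the mean error gives a tail bound for $V$ without any independence assumption.

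### B. General filters

We now allow any filter and assume enough flexibility. For filters with convergent partial sums, the uniform distribution remains the limit.

**Corollary 3.** *Suppose $F(t)\to F_\infty\in\mathbb R$. For each $1\le q<\infty$, the minimax value of $\frac1T\sum_t|y(t)|^q$ tends to $(\epsilon_1+\epsilon_2|F_\infty|)^q/(q+1)$.*

For an arbitrary filter, define
$$c_t=\frac{t-1}{T}\,g_t,\qquad R_t=\frac1T\sum_{\tau>t}g_\tau,\qquad Q_t=\sum_{\tau\le t}c_\tau .$$
Let $Q^*$ be the greatest convex minorant of $Q$ on $\{0,\dots,T\}$. Put $c^*_t=Q^*_t-Q^*_{t-1}$ and $R=(R_1,\dots,R_T)$.

**Theorem 3.** *For every filter and horizon there is one linear controller such that, for every symmetric norm,*
$$\sup_x\|y\|\le\|c^*\|+\|R\|.$$
*For every symmetric norm, every controller has $\sup_x\|y\|\ge\frac17\big(\|c^*\|+\|R\|\big)$.*

MPC has no such constant-factor guarantee, since it loses a factor of order $\ln T$ in the maximum norm. The exactness of Theorem 1, on the other hand, does not extend.

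**Proposition 3.** *(a) Suppose $\epsilon_2>0$, $f\ge0$, and $f(k)>0$ for some $1\le k\le T-2$. Then no controller is minimax for both $\max_ty(t)$ and $\max_t(-y(t))$.*

*(b) For some filter and horizon, every controller loses a factor of at least $18/17$ in some symmetric norm.*

### C. A case study

The table evaluates the formulas for a day of 15-minute slots ($T=96$) with memoryless errors. "No control" means $d=x$. The last row assumes independent errors with mean zero and variance $s^2$.

| | No control | MPC | Ramp |
|---|---|---|---|
| Worst-case $V/\epsilon^2$ | 1.000 | 0.946 | 0.333 |
| Worst-case excess peak $/\epsilon$ | 1.979 | 4.147 | 0.990 |
| Headroom needed $/\epsilon$ | 0 | 4.147 | 0.990 |
| $\mathbb EV/s^2$ | 0.990 | 0.043 | 0.333 |

By Theorem 1, no controller improves the first two entries of the last column. The worst-case excess peak of MPC is more than twice that of no control.

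## VI. Conclusion

For bounded memoryless errors, the worst-case limit of real-time load flattening is a single profile, an arithmetic progression. One adversary enforces it and one linear controller attains it. The same adversary argument gives the minimax value for convex costs under constant rate limits.

Two questions remain. Our lower bounds hold with individual deadlines, but short deadlines can make the matching controllers infeasible, and the exact value is then open. For general filters, we know only that the best simultaneous approximation factor for symmetric norms lies between $18/17$ and $7$.

## Appendix

### A. Proof of Theorem 1

The lower bounds in Theorems 1 and 2 both follow from the next lemma.

**Lemma 1.** *Let the errors be memoryless. Fix $m$, and let $\ell,h$ be given by (5). Let $v$ be a deck with entries in $[\ell,h]$. Let $i,j\ge0$ satisfy $i+j\le T$, with $v_k=\ell$ for $k\le i$ and $v_k=h$ for $k>T-j$. Then for every controller $d$ that obeys the rate limits, there is an extreme sequence with $K\in[i,T-j]$ positive errors on which $d\succ d^v$.*

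*Proof.* Call a slot *high* if its error is $\epsilon$, and *low* otherwise. Define the backlog
$$w(t)=\sum_{\tau\le t}\big(d^v(\tau)-d(\tau)\big),\qquad w(0)=0.$$
Make the first $i$ slots high and the next $j$ low. Make each later slot $t$ high if $w(t-1)\ge0$, and low otherwise. This is well defined because both controllers are causal. Clearly $i\le K\le T-j$, and (1) gives $w(T)=0$.

In high slots $d^v(t)\ge\ell+\epsilon\ge m$, and these values are nondecreasing in time. In low slots $d^v(t)\le h-\epsilon\le m$, and these values are nonincreasing in time.

*Thresholds $c\ge m$.* Let $A=\{t:d^v(t)>c\}$. All slots in $A$ are high, and any high slot later than a slot of $A$ is also in $A$.

Suppose $t\in A$ and $t\le i+j$. Then $t\le i$ and $d^v(t)=\ell+\epsilon>m$. By (5), this forces $\ell=-\rho_-$. The rate limit then gives $d(t)\ge\epsilon-\rho_-=d^v(t)$.

Split $A\cap\{i+j+1,\dots,T\}$ into maximal intervals, and let $[t_1,t_2]$ be one of them. Slot $t_1$ is high, so $w(t_1-1)\ge0$. Either $t_2=T$, or slot $t_2+1$ lies outside $A$ and is therefore low. In both cases $w(t_2)\le0$. Hence
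$$\sum_{t=t_1}^{t_2}\big(d(t)-d^v(t)\big)=w(t_1-1)-w(t_2)\ge0.$$
Adding these inequalities gives
$$\sum_t(d(t)-c)_+\ \ge\ \sum_{t\in A}(d(t)-c)\ \ge\ \sum_{t\in A}(d^v(t)-c)\ =\ \sum_t(d^v(t)-c)_+ .$$

*Thresholds $c<m$.* Let $B=\{t:d^v(t)<c\}$. All slots in $B$ are low, and any low slot later than a slot of $B$ is also in $B$.

If $t\in B$ and $t\le i+j$, then $d^v(t)=h-\epsilon<m$. Thus $h=\rho_+$, and $d(t)\le d^v(t)$. On each maximal interval $[t_1,t_2]$ of the rest of $B$, we have $w(t_1-1)<0\le w(t_2)$, so $d-d^v$ has negative sum there. Consequently
$$\sum_t(c-d(t))_+\ \ge\ \sum_{t\in B}(c-d^v(t))\ =\ \sum_t(c-d^v(t))_+ .$$
Since $(u-c)_+=(c-u)_++u-c$, and $d$ and $d^v$ have equal sums, the inequality of Definition 3 holds for these $c$ too. ∎

*Proof of Theorem 1.* Consider an extreme sequence. If $t$ is the $k$th high slot, then $S(t)=\epsilon(2k-t)$, so (3) gives
$$d(t)=\frac{2k-1}{T}\,\epsilon=\epsilon+r_k.$$
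If $t$ is the $k$th low slot, (3) gives
$$d(t)=-\frac{2k-1}{T}\,\epsilon=-\epsilon+r_{T+1-k}.$$
So (3) agrees with $d^r$. Its values are $T$ consecutive odd multiples of $\epsilon/T$, and its centered profile is a permutation of $r$.

For (a), apply Lemma 1 with $v=r$, $m=0$, $\rho_\pm=\infty$ and $i=j=0$. Subtracting $\bar x$ from both vectors gives $y\succ r$.

For (b), both $y$ and $d-x$ are linear in $x$, and both are permutations of $r$ at every vertex of the cube. They therefore always lie in the convex hull of those permutations. This bounds $|d(t)-x(t)|$, and (M1) gives $r\succ y$ and the final assertion. ∎

### B. Proof of Proposition 2

Let $\sigma$ be the first $t$ with $|M(t)|>\eta$, or $T+1$ if there is none. Write $x=x'+x''$, where $x'$ keeps the errors before time $\sigma$ and $x''$ keeps the rest. Apply (4) to $x'$ to get $d'$, apply (3) to $x''$ to get $d''$, and output $d=d'+d''$. This is causal and satisfies (1).

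(a) We have $d'(t)=M(\min(t,\sigma-1))$, where $M(0)=0$. So $|d'(t)|\le\eta$, and centering $d'$ leaves entries of size at most $2\eta$. By Theorem 1(b), the centered version of $d''$ is majorized by $r$.

(b) By the definition of $\sigma$, $|d'(t)|\le|M(\min(t,\sigma))|$. Since $M^2$ is a submartingale,
$$\mathbb E\sum_td'(t)^2\le\sum_t\mathbb EM(t)^2=s^2H_T.$$
For $t<T$ we have $\sum_{k>T-t}k^{-2}\le1/(T-t)$. The maximal form of Hoeffding's inequality [12] then gives
$$\mathbb P(\sigma\le t)\le2\exp\left(-\frac{\eta^2(T-t)}{2\epsilon^2}\right).$$
Thus $\sum_{t\le T}\mathbb P(\sigma\le t)\le1+4\epsilon^2/\eta^2$. Also $d''(t)=0$ for $t<\sigma$, and $|d''(t)|\le2\epsilon$ always. Hence
$$\mathbb E\sum_td''(t)^2\le4\epsilon^2(1+4\epsilon^2/\eta^2).$$
The claim follows from $V\le\frac1T\sum_td(t)^2$ and Minkowski's inequality. ∎

### C. Proof of Theorem 2

*The deck exists.* The function $\Delta(z)=C(z+\epsilon)-C(z-\epsilon)$ is continuous and nondecreasing. The numbers $\delta_k=T[\psi(\mu_k)-\psi(\mu_{k-1})]$ are nondecreasing. Hence so are the $z_k\in[-\infty,\infty]$ and the $v_k$.

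For $m\in[-\epsilon,\epsilon]$, the endpoints in (5) are finite and continuous in $m$, with $\ell\le0\le h$. At $m=-\epsilon$ we have $h=0$, so $\sum v_k\le0$. At $m=\epsilon$ we have $\ell=0$, so $\sum v_k\ge0$. Some $m$ therefore gives sum zero.

*The maximizers in (6).* Let $\Gamma_K$ be the expression in braces in (6). By (2), it is the value of $J$ for the deck controller on any extreme sequence with $K$ high slots. Moreover,
$$T(\Gamma_k-\Gamma_{k-1})=\Delta(v_k)-\delta_k.$$
Let $i=\#\{k:z_k<\ell\}$ and $j=\#\{k:z_k>h\}$.

- For $k\le i$, we have $v_k>z_k$, so the difference is positive.
- For $i<k\le T-j$, the value $v_k=z_k$ is finite, so the difference is zero by continuity.
- For $k>T-j$, we have $v_k<z_k$, so the difference is nonpositive.

It follows that
$$\Gamma_K=\Gamma\quad\text{for all }i\le K\le T-j.\tag{7}$$

*Part (a).* Lemma 1 applies with these $m,i,j$. It gives an extreme sequence with $K\in[i,T-j]$ and $d\succ d^v$. By (M1) and (7), $J\ge\Gamma_K=\Gamma$.

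*Part (b) and feasibility.* The increments of $n(t)$ lie in $[0,1]$, and $\mathbb E_\theta\lfloor u+\theta\rfloor=u$ for all real $u$. Hence $\mathbb E_\theta x^\theta=x$. The rounding is causal, so the averaged output is causal and satisfies (1). Each $d^v(t)-x(t)$ is an average of cards, so it lies in $[\ell,h]\subseteq[-\rho_-,\rho_+]$.

The sequence $x^\theta$ has $K^\theta=\lfloor n(T)+\theta\rfloor$ high slots. This number takes at most two adjacent values, and $\mathbb E_\theta\mu_{K^\theta}=\bar x$. By Jensen's inequality,
$$\frac1T\sum_tC(d^v(t))\le\mathbb E_\theta\big[\Gamma_{K^\theta}+\psi(\mu_{K^\theta})\big]\le\Gamma+\hat\psi(\bar x).\qquad∎$$

*Proof of Corollary 2.* Take $C(u)=u^2$ and $\psi(\mu)=(1+\beta)\mu^2$, so that $J=V-\beta\bar x^2$. Theorem 2 gives
$$\Gamma\le\alpha_T\le\Gamma+(1+\beta)\epsilon^2/T^2.$$
Here $\Delta(z)=4\epsilon z$ and $\delta_k=4\epsilon(1+\beta)r_k$, so $z_k=(1+\beta)r_k$. By symmetry we may take $m=0$, which clips the cards to $[-\kappa\epsilon,\kappa\epsilon]$ and gives $i=j$. By (7), $\Gamma=\Gamma_{\lfloor T/2\rfloor}$. Passing to the limit in this Riemann sum gives
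$$\epsilon^2\int_0^1\big(1-\min\{(1+\beta)u,\kappa\}\big)^2du=\epsilon^2\left[\frac{1-(1-\kappa)^3}{3(1+\beta)}+\Big(1-\frac{\kappa}{1+\beta}\Big)(1-\kappa)^2\right],$$
which simplifies to the stated expression. ∎

### D. Proof of Corollary 3

Let $\|u\|_q=(\frac1T\sum_t|u_t|^q)^{1/q}$. Let $W(g)$ be the minimax value of $\|y\|_q$ under the error bounds $g=(g_t)$.

A controller for bounds $g'$ gives one for bounds $g$: clip $x(t)$ to $[-g'_t,g'_t]$, pass it to the controller, and add the clipped-off part to $d(t)$. That part has size at most $|g_t-g'_t|$, and centering at most doubles its norm. Exchanging the roles of $g$ and $g'$, we get
$$|W(g)-W(g')|\le2\|g-g'\|_q.$$

Take $g'_t=\epsilon:=\epsilon_1+\epsilon_2|F_\infty|$. Then $\|g-g'\|_q\to0$ by Cesàro convergence. By Theorem 1, or trivially if $\epsilon=0$, we have $W(g')^q=\|r\|_q^q\to\epsilon^q/(q+1)$. ∎

### E. Proof of Theorem 3

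Put $u(t)=d(t)-S(t)/T$. Then $|y(t)-u(t)|\le R_t$, and (1) is equivalent to
$$\sum_tu(t)=\sum_t\frac{t-1}{T}\,x(t).\tag{8}$$
The minorant satisfies $Q^*_0=0$, $Q^*_T=Q_T$ and $0\le Q^*_t\le Q_t$. So $c^*$ is nonnegative and nondecreasing.

*Upper bound.* Let $\phi$ be the step function equal to $x(t)/g_t$ on $(Q_{t-1},Q_t]$. This interval is empty if $g_t=0$. Set
$$u(t)=\int_{Q^*_{t-1}}^{Q^*_t}\phi.$$
This is linear in $x$, and causal because $Q_t^*\le Q_t$. It satisfies (8) because $Q_T^*=Q_T$. Since $|\phi|\le1$, we get $|y(t)|\le c^*_t+R_t$. The upper bound follows from (M2) and the triangle inequality.

*Lower bound.* Fix a controller and a symmetric norm, and let $W=\sup_x\|y\|$. We use two adversaries.

For the first, let
$$w(t)=\sum_{\tau\le t}\Big(\frac{\tau-1}{T}x(\tau)-u(\tau)\Big).$$
Choose $x(t)=g_t$ if $w(t-1)\ge0$, and $x(t)=-g_t$ otherwise. Then $|w(t)|\ge|w(t-1)|+c_t-|u(t)|$. Since $w(T)=0$ by (8), summing gives
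$$\sum_{\tau>t}|u(\tau)|\ge Q_T-Q_t,\qquad 0\le t\le T.$$
Let $U_k$ be the sum of the $k$ largest entries of $|u|$, which is concave in $k$. The last display shows that $t\mapsto Q_T-U_{T-t}$ is a convex minorant of $Q$. Hence $U_{T-t}\ge Q^*_T-Q^*_t$, which is the sum of the $T-t$ largest entries of $c^*$. By (M2), $\|u\|\ge\|c^*\|$, and so
$$W\ge\|c^*\|-\|R\|.\tag{9}$$

The second adversary is random. Let $\theta$ be uniform on $[0,1)$, and cut $(0,\infty)$ at the points $2^{\theta+k}$, $k\in\mathbb Z$. Let $\chi$ be an independent uniform sign on each piece. Set $x(t)=T\int_{R_t}^{R_{t-1}}\chi$. Then $|x(t)|\le g_t$ and
$$y(t)=u(t)-\int_0^{R_t}\chi.$$

Suppose $R_t>0$, and let $L$ be the largest cut point not exceeding $R_t$. Condition on $\theta$ and on the signs above $L$. This fixes $u(t)$ and $\int_L^{R_t}\chi$. The remaining integral $\int_0^L\chi=L\sum_{k\ge1}\pm2^{-k}$ is uniform on $[-L,L]$, so its mean distance from any fixed number is at least $L/2$. Since $\log_2(R_t/L)$ is uniform on $[0,1)$,
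$$\mathbb E|y(t)|\ge\frac{\mathbb EL}{2}=\frac{R_t}{4\ln2}.$$
The bound is trivial if $R_t=0$. Jensen's inequality and (M2) now give
$$W\ge\mathbb E\|y\|\ge\big\|\mathbb E|y|\big\|\ge\frac{\|R\|}{4\ln2}.\tag{10}$$

Combining (9) and (10),
$$\|c^*\|+\|R\|\le W+2\|R\|\le(1+8\ln2)W\le7W.\qquad∎$$

### F. Proof of Proposition 3

(a) Let $D=\frac2T\sum_{t=1}^TR_t$. Use $d(t)=S(t)/T-R_t+D$ for $t<T$, and determine $d(T)$ by (1). For $t<T$ we have $D-2R_t\le y(t)\le D$. Therefore
$$y(T)=-\sum_{t<T}y(t)\le2\sum_tR_t-(T-1)D=D.$$
So the minimax value of $\max_ty(t)$ is at most $D$. By symmetry, the same holds for $\max_t(-y(t))$.

Under any controller, once $x(1)$ is fixed, the later errors move $y(1)$ over an interval of length $2R_1$. One of the two worst cases is therefore at least $R_1$.

The hypotheses make $g_2\ge\dots\ge g_T$ nonconstant. The mean of $t-1$ over $2\le t\le T$ is $T/2$, so Chebyshev's sum inequality gives
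$$D=\frac2{T^2}\sum_{t\ge2}(t-1)g_t<\frac1T\sum_{t\ge2}g_t=R_1.$$
Hence no controller attains both minimax values.

(b) Take $T=4$, $\epsilon_1=0$, $\epsilon_2=4$ and $f=(1,0,-1,0)$, so that $g=(0,0,4,4)$. Replacing a controller by its odd part in $x$ increases no worst-case norm, and makes $d(1)=d(2)=0$. Let $L$ be the value of $d(3)$ when $x(3)=4$. The errors $x(4)=4$ and $x(4)=-4$ give, respectively,
$$y=(-2,-2,L-2,6-L)\qquad\text{and}\qquad y=(0,0,L,-L).$$

For the linear controller $d(3)=Lx(3)/4$, these vectors and their negatives determine every worst-case norm. The choice $L=3$ gives worst case $3$ in the maximum norm. The choice $L=8/3$ gives worst case $16/3$ in the norm that sums the two largest absolute entries. Any controller therefore loses, in one of these two norms, a factor of at least
$$\max\left\{\frac{6-L}{3},\ \frac{3L}{8}\right\}\ge\frac{18}{17}.\qquad∎$$
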